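\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{freedman}{Freedman's Inequality}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\DCH}{\mathsf{DCH}}
\newcommand{\sign}{\operatorname{sign}}

\title{Distributed Experts under Observation:\\ The Complete Regret--Communication Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the distributed experts problem of Kanade, Liu and Radunovi\'c. In each
of $T$ rounds, one of $k$ sites chooses an expert and is the only site to see
the payoffs. The sites exchange messages through a coordinator. The adversary
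sees each decision with probability $\phi$ but does not see the messages, so
$\phi=0$ is the oblivious adversary and $\phi=1$ is the usual adaptive adversary
of online learning. For any fixed number of experts, we determine the whole
trade-off up to logarithmic factors. For $\sqrt T\ll R\ll\sqrt{kT}$, regret $R$
costs
\[
\tilde\Theta\Big(\sqrt{kT}+\min\{k\sqrt{\phi T},\,T\}\cdot T/R^2\Big)
\]
messages. Thus, against an adaptive adversary and for $k\le\sqrt T$, the best
regret stays at the no-communication value $\sqrt{kT}$ until the budget reaches
about $\sqrt{kT}$. It then drops abruptly to $k^{1/4}\sqrt T$, and it attains the
centralized value $\sqrt T$ only at about $k\sqrt T$ messages. The algorithm
pays for stale information with occasional bets that are too small for the
adversary to notice. In the lower bound, which holds for all algorithms, the
adversary runs a no-regret algorithm against the distributed system.
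\end{abstract}

\section{Introduction}

In prediction with expert advice, a decision-maker picks one of $n$ experts,
$a^t$, in each round $t=1,\dots,T$. She then learns a payoff vector
$\vp^t\in[0,1]^n$ and collects $\vp^t[a^t]$. Her regret is
\[
\Reg=\max_{a\in[n]}\sum_{t=1}^T\vp^t[a]-\sum_{t=1}^T\vp^t[a^t].
\]
The Hedge algorithm has expected regret $O(\sqrt{T\log n})$, even when the
payoffs are chosen in response to earlier decisions~\cite{FS97,CBL06}.

Kanade, Liu and Radunovi\'c~\cite{KLR12} considered a decision-maker made up of
$k$ sites, such as the servers of a search engine. For fixed $n$, the sites can
share everything and obtain regret $O(\sqrt T)$ with $O(T)$ messages, or share
nothing and obtain regret $O(\sqrt{kT})$. Their paper asked for the explicit
trade-off between these extremes. It gave a first improvement for payoffs that
are fixed in advance, using communication that is still linear in $T$.

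Payoffs are seldom fixed in advance. The users of a service see its decisions
and react to them, although they do not see the traffic between its servers.
This matters because known ways of saving communication rely on secret random
choices, and the decisions gradually give those choices away. We answer the
following question.
\begin{quote}\em
How many messages does each level of regret require when the environment can
watch some or all of the decisions?
\end{quote}

\section{Models and Summary of Results}

We work in the \emph{site prediction model} of~\cite{KLR12}. There are $n\ge2$
experts, $T\ge2$ rounds, and $k\le T$ sites, each linked to a coordinator. In
round $t$ the adversary fixes a site and a vector $\vp^t$. That site chooses
$a^t$, after which it alone is shown $\vp^t$.

\medskip\noindent{\bf Goal}: An algorithm has regret $R$ and communication $C$
if, against every adversary in the class considered, $\E[\Reg]\le R$ and the
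expected number of messages is at most $C$. The maximum over experts is inside
the expectation.

\medskip\noindent{\bf Adversaries}: Let $\phi\in[0,1]$. After each round, a
\emph{$\phi$-adaptive adversary} is shown $a^t$ with probability $\phi$,
according to an independent coin. It knows the algorithm, may randomize, and may
use all that it has been shown to choose later sites and payoffs. It sees
neither the messages nor the algorithm's random bits. The case $\phi=0$ is the
oblivious adversary, and $\phi=1$ is the non-oblivious opponent
of~\cite{CBL06}. The algorithm knows $T$ and $\phi$.

\medskip\noindent{\bf Communication}: A message travels between one site and the
coordinator and holds at most $n$ real numbers. Any node may send at any time,
both before and after the decision of a round, and there is no delay. As in the
analysis of~\cite{KLR12}, every node knows the current round number. The nodes
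share a random string; in this accounting, it can be set up by sending one
random real to each site. Our lower bound allows messages of any size, and it
allows information to be conveyed by silence.

\medskip\noindent{\bf Upper Bound Results}: Define
\[
\cC(R)=\sqrt{kT}+\min\{k\sqrt{\phi T},\,T\}\cdot\frac{T}{R^2}.
\]

\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ such that, for every
$R\in[\sqrt T,\sqrt{kT}]$, some algorithm has expected regret at most
$(n\log_2T)^cR$ against every $\phi$-adaptive adversary and never sends more
than $(n\log_2T)^c\,\cC(R)$ messages.
\end{theorem}

For comparison, Theorem~1 of~\cite{KLR12} gives regret
$O(k^{5(1+\epsilon)/12}\sqrt T)$ with $O(T/k^\epsilon)$ messages against an
oblivious adversary, for fixed $n$ and $T\ge2k^{2.3}$. Theorem~\ref{thm:upper}
gives regret $\tilde O(k^{1/4}\sqrt T)$ with $\tilde O(\sqrt{kT})$ messages
against an adversary that sees every decision. In particular, communication of
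the form $T^{1-\delta}f(k)$ suffices to beat $\sqrt{kT}$, as asked
in~\cite{KLR12}.

\medskip\noindent{\bf Lower Bound Results}: No algorithm does essentially
better, at any point of the curve.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c'>0$ such that every algorithm with regret
$R\le\sqrt{kT}/8$ and communication $C$ against $\phi$-adaptive adversaries has
$C\ge\sqrt{kT}/8$ and $C\ge c'\,\cC(R)$.
\end{theorem}

For fixed $n$, the communication needed for regret $R$ is therefore
$\tilde\Theta(\cC(R))$ whenever $(n\log_2T)^c\sqrt T\le R\le\sqrt{kT}/8$. Here
and below, a tilde hides powers of $\log T$. For $\phi=1$ and $k\le\sqrt T$, the
least regret attainable with communication $C$ is
\[
\begin{cases}
\Theta(\sqrt{kT}) & \text{if } C<\sqrt{kT}/8,\\[2pt]
\tilde\Theta\big(T^{3/4}\sqrt{k/C}\,\big) & \text{if } \sqrt{kT}\,\mathrm{polylog}(T)\le C\le k\sqrt T,\\[2pt]
\tilde\Theta(\sqrt T) & \text{if } C\ge k\sqrt T.
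\end{cases}
\]
The formula also measures the cost of being watched. For $\phi\le1/k$, the
adversary is no more costly than an oblivious one. Beyond that, the cost of
regret $\tilde O(\sqrt T)$ grows like $\sqrt\phi$ until it reaches $T$.

The adaptive adversary of~\cite{KLR12} may also watch the messages. Theorem~3 of
that paper uses this power to show that about $T/k$ messages are needed to beat
$\sqrt{kT}$. Theorem~\ref{thm:upper} does not apply to such an adversary. It
shows that the linear dependence on $T$ comes from watching the messages, and
not from reacting to the decisions.

\medskip\noindent{\bf Related Work}: The closest work is~\cite{KLR12}. We take
from it the idea that negative regret earned in a few well-informed rounds can
pay for many poorly informed ones. Later papers on distributed
experts~\cite{JPT24,WZ26} study a different problem, in which every round's loss
is split among all the servers. Work on cooperating
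agents~\cite{CCM20,HHE22} lets the agents communicate in every round and studies
the effect of the network or of the message length.

Lazy algorithms use couplings to switch experts rarely~\cite{KV05,GVW10}, but an
adaptive adversary defeats any algorithm that does so~\cite{AT18}. We use
couplings only to deliver samples to the sites. Negative regret also appears in
recent work on bandits with oblivious adversaries~\cite{QW26,Z26}.
Zhang~\cite{Z26} uses accumulated credit to retune a learning rate, and Qian and
Wei~\cite{QW26} point out that an adaptive adversary can withdraw an opportunity
once the learner finds it. To prevent this, we use the square-root law familiar
from covert communication~\cite{BGT13}: a bias well below $1/\sqrt B$ cannot be
detected from $B$ samples. Concealing random bits from an adaptive adversary is
also the basis of robust streaming and tracking by differential
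privacy~\cite{HKMMS20,XZH23}. Our algorithm includes label-efficient
sampling~\cite{CBLS05}, and it estimates sums by sampling in the spirit
of~\cite{HYZ12}. The potential argument that joins the blocks of our lower bound
adapts one of Chen, Yu, Lawrence and Karbasi~\cite{CYLK20}.

\section{Site-prediction model}

\subsection{Upper Bounds}

The algorithm $\DCH$ (Distributed Covert Hedge) updates the Hedge weights only
between \emph{episodes}. Suppose the learning rate is $1/H$, and an expert of
weight $v$ gains $X$ on the average during an episode. The stale weights then
cost about $vX^2/H$. Expanding $X^2$ along a binary tree writes this cost in
terms of products $X_IX_{I'}$ over adjacent intervals. Each product can be
earned back by betting, during $I'$, that the trend of $I$ will continue.

To save messages, we place only a random subset of these bets, and scale them up
as far as we can without the adversary noticing. We also bet slightly more than
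is needed. As a result, any input that causes many messages also yields a
surplus of payoff, which pays for doubling $H$.

Table~\ref{tab:notation} lists the parameters. We have
$32n\le K=\Theta(n\log^3T)$. We write $f\lesssim g$ for $f\le K^{O(1)}g$ with an
absolute exponent, and $\cC$ for $\cC(R)$. We assume that $T$ exceeds a large
absolute constant and that $p_0\le1/2$. Otherwise $T\lesssim\sqrt{kT}$, and
Hedge with full communication proves Theorem~\ref{thm:upper}.

\begin{table}[ht]
\centering\small
\begin{tabular}{ll}\hline
{\bf Symbol} & {\bf Definition}\\\hline
$J$, $\Delta$ & $J=\lceil\log_2\sqrt{kT}\rceil$; an episode has at most $\Delta=2^J$ rounds\\
$\varepsilon$, $\cT$ & $\varepsilon=1/(100J)$; thresholds $\cT=\{(1+\varepsilon)^r:r=0,1,\dots\}\cap[1,\Delta]$\\
$c_j$ & $6-2(j+1)/J$, the weight of level $j\in\{0,\dots,J-1\}$\\
$K$ & $2n(1+J|\cT|)$\\
$\rho$, $p_0$ & $\rho=\sqrt{k/T}$; contact probability $p_0=K^9\rho$\\
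$H$, $D$ & inverse learning rate $H\in[R,\sqrt{kT}]$; $D=H/K$\\
$M_0$ & messages per phase, fixed in the proof of Theorem~\ref{thm:upper}\\\hline
\end{tabular}
\caption{Parameters of $\DCH$.}\label{tab:notation}
\end{table}

\noindent{\bf Algorithm Description}: Figure~\ref{fig:alg} gives the outer
loops. At the start of an episode, the coordinator collects the cumulative
payoff vector $\vP$. It announces $H$, the distribution $w$ with
$w_a\propto e^{\vP[a]/H}$, and which experts are \emph{heavy} and which are
\emph{light}. Let $\bar w$ be $w$ conditioned on the heavy experts. These exist
because $\rho<1/n$.

Number the rounds of the episode $1,\dots,\tau$. Put
$g_t^a=\vp^t[a]-\bar w\cdot\vp^t$, and $g_t^a=0$ for $\tau<t\le\Delta$. For a set
$I$ of rounds let $X_I^a=\sum_{t\in I}g_t^a$. Write $X_t^a$ for the sum over the
first $t$ rounds, and $X^a=X_\tau^a$. Let $e_a$ be the point mass on $a$.

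\begin{figure}[ht]
\centering
\fbox{\small\begin{minipage}{0.85\textwidth}
\begin{tabbing}
aa\=aa\=aa\=aa\=aa\=\kill
{\bf set} $H=R$\\
{\bf while} $H\le\sqrt{kT}$ \quad{\tt\# phase}\+\\
{\bf while} this phase has sent fewer than $M_0$ messages \quad{\tt\# stage}\+\\
mark all experts light\\
{\bf repeat} at most $n$ times \quad{\tt\# episode}\+\\
compute $w$; mark heavy every $a$ with $w_a>\rho$; inform the sites\\
{\bf play} rounds $t=1,2,\dots$ until one of the following holds:\+\\
(i) some heavy $a$ has $|\hat X_t^a|\ge D/2$\\
(ii) $t=\Delta$\\
(iii) some light $a$ has $w_ae^{\hat X_t^a/H}\ge2\rho$\-\\
{\bf if} (i) or (ii) holds {\bf then} end the stage\-\-\\
{\bf set} $H=2H$\-\\
each site runs its own copy of Hedge, with learning rate $\rho$
\end{tabbing}
\end{minipage}}
\caption{The outer loops of $\DCH$.}\label{fig:alg}
\end{figure}

Each heavy expert $a$ has one \emph{local channel}, and one \emph{global
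channel} for each level $j$ and threshold $\theta\in\cT$. At any time, each
channel has a \emph{bet} $z\in[-1,1]$. The active site acts at random as
follows.
\begin{itemize}
\item With probability $p_0$ the round is a \emph{contact round}. The site asks
the coordinator for a sample from
\[
\bar w+\frac1{p_0}\sum_{a\text{ light}}\omega_t^a(e_a-\bar w),
\qquad\text{where }\omega_t^a=w_ae^{\hat X_{t-1}^a/H}<2\rho .
\]
It plays the sample and reports $\vp^t$. The estimate $\hat X_t^a$ is the sum of
$g_u^a/p_0$ over the contact rounds $u\le t$.
\item Each channel is selected with probability $1/K$. If it belongs to $a$ and
has bet $z$, the site plays a sample from $\bar w+zw_a(e_a-\bar w)$.
\item With the remaining probability the site plays a sample from $\bar w$.
\end{itemize}
These are distributions because $2n\rho\le p_0$ and $w_a\le\bar w_a$. Given the
past, the current bets and $\vp^t$, the expected payoff of the round is
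\begin{equation}\label{eq:round}
\bar w\cdot\vp^t+\sum_{a\text{ light}}\omega_t^ag_t^a
+\sum_{a\text{ heavy}}\frac{w_a}K\,g_t^a\sum_{\text{channels of }a}z .
\end{equation}
We also have
\begin{equation}\label{eq:chi}
\chi^2\big(\bar w+zw_a(e_a-\bar w)\,\big\|\,\bar w\big)
=z^2w_a^2(1/\bar w_a-1)\le w_az^2 .
\end{equation}

To define the bets, fix a heavy expert, drop the superscript $a$, and put
$v=w_a$. A \emph{pair} $(I,I')$ of level $j$ consists of the left and right
halves of a dyadic subinterval of $\{1,\dots,\Delta\}$, each half having length
$B=2^j$. The pair is \emph{live} if the episode continues into $I'$. The sum of
$B$ over the live pairs is at most $J\tau$.

\medskip\noindent{\it Local bets.} Each site cuts its own rounds in the episode
into consecutive \emph{packets} of $\lfloor T/(6H)\rfloor\ge1$ rounds. If round
$t$ belongs to packet $\pi$, the local bet is
\[
z=\frac HT\sum_{(I,I'):\,t\in I'}c_jX_{I\cap\pi}.
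\]
The intervals $I$ in this sum are disjoint, so $|z|\le1$. When a packet $\pi$ is
completed, the site reports $X_{I\cap\pi}$ for the $J$ dyadic intervals $I$ of
length less than $\Delta$ that contain the current round. Hence, when an
interval $I$ ends, the coordinator knows $X_I$ except for one term $x_i$ per
site $i$, which comes from that site's unfinished packet.

\medskip\noindent{\it Global bets.} For a live pair of level $j$, let
$\theta_*=H\sqrt{B/(vT)}\ge1$. The channel $(j,\theta)$ bets zero on $I$. It also
bets zero on $I'$ unless $\theta_*\le\theta\le2D$. For each $\theta$ in this
range we define a test and a gate.

In the \emph{test}, site $i$ is chosen independently with probability
\[
p_i=\min\Big\{1,\;K\Big(\frac{\min\{kx_i^2,\,B|x_i|\}}{(\varepsilon\theta)^2}
+\frac{|x_i|}{\varepsilon\theta}\Big)\Big\}.
\]
Let $Y$ be the known part of $X_I$ plus the sum of $x_i/p_i$ over the chosen
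sites. The outcome is $\sigma=\sign(Y)$ if $|Y|\ge\theta$, and $\sigma=0$
otherwise.

The \emph{gate} is a shared independent bit $\xi$ with $\Pr[\xi=1]=q$, where
\[
\bar z=\frac{Kc_j\varepsilon\theta}H\le1,\qquad
\hat z=\max\Big\{\bar z,\;\min\Big\{1,\frac1{2K\sqrt{\phi vB}}\Big\}\Big\},
\qquad q=\frac{\bar z}{\hat z}.
\]
(For $\phi=0$ we have $\hat z=1$.) The bet throughout $I'$ is
$z=\xi\sigma\hat z$. The outcome $\sigma$ is defined whatever $\xi$ is, but the
chosen sites report $x_i$ only if $\xi=1$.

\medskip\noindent{\it Delivering the bets.} When $\xi=1$, only the coordinator
knows $\sigma$, and telling every site would cost too much. Let
$\lambda=vT\theta^2/(kH^2)$. For this pair and channel, the shared random string
gives each site a sequence of independent \emph{chunks}. A chunk is a triple of
strings $(Z^{-1},Z^0,Z^1)$, where $Z^\sigma$ consists of $\lceil\lambda\rceil$
independent samples for the bet $\sigma\hat z$. Each of $Z^{\pm1}$ is maximally
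coupled with $Z^0$. By \eqref{eq:chi} and Pinsker's inequality,
\begin{equation}\label{eq:couple}
\Pr[Z^\sigma\ne Z^0]\le\hat z\sqrt{v\lceil\lambda\rceil}.
\end{equation}

A site that needs a sample uses the next unused entry of its strings $Z^\sigma$.
On starting a chunk, it \emph{requests} $\sigma$ unless the three strings agree.
There is one exception. If $\lambda\ge1$, no request is made for the first
chunk. Instead, at the end of $I$, the coordinator \emph{pushes} $\sigma$ to each
site whose first chunk has $Z^\sigma\ne Z^0$, and the other sites use $Z^0$.
If an episode would need more than $\Delta$ pushes, the coordinator stops after
$\Delta$ and tells all sites to make a request for every such sample until the
episode ends.

The chunks are independent of $\sigma$, and requests and pushes have no effect on
which entries are used. The decisions therefore have exactly the law they would
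have if the sites knew all the bets and drew fresh samples. We use this
description when analyzing the payoff.

\medskip\noindent{\bf Analysis}: Lemmas~\ref{lem:good}--\ref{lem:messages} concern
one episode, conditioned on everything before it.

\begin{lemma}\label{lem:good}
With probability at least $1-e^{-K/10}$, the following hold.
\begin{enumerate}
\item[(a)] For all $t\le\tau$, every expert has $|\hat X_t^a-X_t^a|\le H/K^4$, and
every heavy expert has $|X_t^a|\le D$.
\item[(b)] For every heavy expert and live pair, the test outcomes
$\sigma_\theta$ satisfy $\theta|\sigma_\theta|\le2|X_I|$ and
$\big|\sum_\theta\varepsilon\theta\sigma_\theta-X_I\big|\le3\varepsilon|X_I|+2\theta_*$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:upper}. We call this the \emph{good event}. We
use it only to compare quantities that are bounded by a polynomial in $T$. Its
complement thus contributes at most $1/T$ to each expectation below. This is
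absorbed by the terms $H\E[\tau]/T$ and $\cC\,\E[\tau]/T$, and we do not mention
it again.

The next lemma says that the adversary can hardly correlate the payoffs with a
gate.

\begin{lemma}\label{lem:gate}
Fix a live pair and one of its gates. Condition on the payoffs and decisions up
to the end of $I$ and on the test outcomes for $I$. Then
\[
\big|\E[(\xi/q-1)X_{I'}]\big|\le\frac1K\sqrt{\E[X_{I'}^2]}.
\]
\end{lemma}

\begin{proof}
Assume $q<1$, so that $\phi vB\hat z^2\le1/(4K^2)$. Let $O_r$ be what the
adversary is shown at the $r$-th use of this channel in $I'$: an expert, or a
blank. Given $\xi$, the symbols $O_1,\dots,O_B$ can be drawn in advance,
independently. By \eqref{eq:chi}, the $\chi^2$ divergence of their law given
$\xi=1$ from their law given $\xi=0$ is at most
$(1+\phi v\hat z^2)^B-1\le1/K^2$.

The other bets and the stopping rules depend only on the payoffs, the choice of
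sites, and other coins. So $X_{I'}$ is a function of $O_1,\dots,O_B$ and of
randomness independent of them and of $\xi$. Write $\E_1$ and $\E_0$ for
expectation given $\xi=1$ and $\xi=0$. By Cauchy--Schwarz,
\[
\big|\E[(\xi/q-1)X_{I'}]\big|=(1-q)\,\big|\E_1X_{I'}-\E_0X_{I'}\big|
\le\frac{1-q}K\sqrt{\E_0X_{I'}^2}\le\frac1K\sqrt{\E X_{I'}^2}.\qedhere
\]
\end{proof}

Let $\Phi=H\ln\sum_ae^{\vP[a]/H}$. The \emph{loss} $\cL$ of an episode is the
increase of $\Phi$ minus the payoff collected. For a heavy expert let
\[
V^a=\sum_I(X_I^a)^2,\qquad U^a=\sum_\pi\sum_I(X_{I\cap\pi}^a)^2,
\]
where $I$ ranges over the dyadic intervals of length less than $\Delta$, and
$\pi$ over all packets, finished or not. The \emph{surplus} of the episode is
\[
W=\sum_{a\text{ heavy}}w_a\Big(\frac{(X^a)^2}H+\frac{V^a}{2JH}+\frac{HU^a}{JKT}\Big).
\]

\begin{lemma}\label{lem:payoff}
$\E[\cL+W]\le6n\rho H/K^4+K^{O(1)}H\,\E[\tau]/T$.
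\end{lemma}

\begin{proof}
The increase of $\Phi$ is $\sum_t\bar w\cdot\vp^t+H\ln\sum_aw_ae^{X^a/H}$. We have
$\ln x\le x-1$, $e^x\le1+x+x^2$ for $|x|\le1$, and
$\sum_{a\text{ heavy}}w_aX^a=0$. So on the good event the increase is at most
\begin{equation}\label{eq:potential}
\sum_t\bar w\cdot\vp^t+\sum_{a\text{ light}}Hw_a\big(e^{X^a/H}-1\big)
+\sum_{a\text{ heavy}}\frac{w_a(X^a)^2}H .
\end{equation}
We compare this with \eqref{eq:round}, one expert at a time.

\smallskip\noindent{\bf Light experts.} The expected increment of
$Hw_ae^{\hat X_t^a/H}$ in round $t$ is at most
$\omega_t^a(g_t^a+1/(p_0H))\le\omega_t^ag_t^a+H/T$. Also
$w_ae^{\hat X_\tau^a/H}\le3\rho$. Hence, on the good event, replacing $X^a$ by
$\hat X_\tau^a$ in \eqref{eq:potential} changes the term of $a$ by at most
$6\rho H/K^4$. A light expert therefore contributes at most
$6\rho H/K^4+H\E[\tau]/T$ to $\E[\cL]$.

\smallskip\noindent{\bf Heavy experts.} Let $V_j$ be the sum of $X_I^2$ over the
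dyadic intervals of length $2^j$. The sum of $2X_IX_{I'}$ over the pairs of level
$j$ is $V_{j+1}-V_j$. Summation by parts gives
\begin{equation}\label{eq:telescope}
\sum_{(I,I')}c_jX_IX_{I'}=2X^2+\frac VJ-3\sum_tg_t^2 .
\end{equation}
Apply this identity to the restriction of $g$ to each packet. The local channel's
contribution to \eqref{eq:round}, summed over the episode, is then at least
$\frac{vH}{KT}(U/J-3\tau)$.

The global channels contribute
\[
\frac vH\sum_{(I,I')\text{ live}}c_j\sum_\theta
\varepsilon\theta\sigma_\theta\,\frac{\xi_\theta}{q_\theta}\,X_{I'} .
\]
We compare the summand of a pair with $c_jX_IX_{I'}$ in two steps. First replace
each $\xi_\theta/q_\theta$ by $1$. By Lemma~\ref{lem:gate} and the inequality
$xy\le x^2/4+y^2$, each replacement costs at most
$\frac{6\varepsilon}K\E[\theta^2\sigma_\theta^2/4+X_{I'}^2]$ in expectation. There
are at most $K$ thresholds, so by Lemma~\ref{lem:good}(b) the total is at most
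$6\varepsilon\,\E[X_I^2+X_{I'}^2]$. Next replace
$\sum_\theta\varepsilon\theta\sigma_\theta$ by $X_I$. This costs at most
\[
6(3\varepsilon|X_I|+2\theta_*)|X_{I'}|
\le\Big(9\varepsilon+\frac1{4J}\Big)(X_I^2+X_{I'}^2)+144J\theta_*^2 .
\]
Pairs that are not live have $X_{I'}=0$. Moreover
$15\varepsilon+1/(4J)\le1/(2J)$, $v\theta_*^2/H=HB/T$ and $1/H\le H/T$. By
\eqref{eq:telescope}, the expected contribution of the global channels is at
least
\[
\frac vH\,\E\Big[2X^2+\frac V{2J}\Big]-O(J^2)\frac HT\,\E[\tau].
\]
One copy of $vX^2/H$ cancels the term in \eqref{eq:potential}. The rest, with the
local channel, is this expert's share of $W$.
\end{proof}

The surplus also controls the communication. The count is carried out in
Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:messages}
The number $M$ of messages in an episode always satisfies $M\lesssim\sqrt{kT}$,
and
\[
\E[M]\lesssim k+\frac{\cC}H\,\E\Big[W+\frac{H\tau}T\Big].
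\]
\end{lemma}

Both lemmas have a term that does not shrink with $\tau$. Over a whole stage,
these terms are paid for as well.

\begin{lemma}\label{lem:stage}
There is $A\le K^{O(1)}$, not depending on $H$ or $M_0$, with the following
property. Conditioned on everything before a stage, its total loss $\cL$, number
of messages $M$ and length $\tau$ satisfy
\[
\E\Big[\cL+\frac{HM}{A\,\cC}\Big]\le\frac{AH}T\,\E[\tau].
\]
\end{lemma}

\begin{proof}
Suppose the good event holds in every episode of the stage. This has probability
at least $1/2$. In each episode,
$\sum_aw_ae^{X^a/H}\le e^{1/K}+4n\rho\le1+3/K$. This has two consequences.

First, a light expert that triggers rule (iii) has weight above $\rho$ in the
next episode and becomes heavy. This can happen at most $n-1$ times, so the stage
ends by rule (i) or (ii). Second, an episode multiplies the weight of a heavy
expert by at least $e^{-4/K}$. So heavy experts have weight at least
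$\rho e^{-4n/K}\ge\rho/2$ throughout the stage.

Let $W$ be the total surplus. Under rule (i), some heavy expert has
$|X^a|\ge D/4$, so $W\ge\rho H/(32K^2)$. Under rule (ii), $H\tau/T\ge\rho H$. Thus
\[
F:=\E[W+H\tau/T]\ge\rho H/(64K^2).
\]
It follows that $6n^2\rho H/K^4\le F/2$ and $nk=n\rho\sqrt{kT}\lesssim\cC F/H$.
Summing Lemmas~\ref{lem:payoff} and~\ref{lem:messages} over the at most $n$
episodes gives $\E[\cL]+F/2\lesssim H\E[\tau]/T$ and $\E[M]\lesssim\cC F/H$.
These imply the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set $M_0=(2A+K)A\,\cC$. There are $O(\log T)$ phases. By
Lemma~\ref{lem:messages}, each sends at most $M_0+K^{O(1)}\sqrt{kT}$ messages.
This proves the communication bound.

For the regret, append rounds with zero payoffs until any unfinished stage ends.
The stages then have total length at most $T+n\Delta\le2T$. Let $H^*$ be the
final value of $H$. We always have $0\le\Phi-\max_a\vP[a]\le H\ln n$. So the
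initial value of $\Phi$ and its jumps at the doublings add up to at most
$2H^*\ln n$. If the last line of Figure~\ref{fig:alg} is reached, then
$H^*>\sqrt{kT}$. A site that plays $T_i$ further rounds has regret at most
$(\ln n)/\rho+\rho T_i/8$ with respect to its mixed choices
\cite[Theorem~2.2]{CBL06}. These bounds add up to at most $(1+\ln n)H^*$. Hence
\[
\E[\Reg]\le\E\sum_{\text{stages}}\cL+K\,\E[H^*].
\]
Every completed phase sends at least $M_0$ messages, so
$\sum_{\text{stages}}HM\ge M_0(H^*-R)$. By Lemma~\ref{lem:stage},
\[
\E[\Reg]\le(2A+K)\,\E[H^*]-\frac{M_0}{A\,\cC}\big(\E[H^*]-R\big)=(2A+K)R.\qedhere
\]
\end{proof}

\begin{remark}
We have not optimized the powers of $\log T$, and they are large. We do not know
whether the polynomial dependence on $n$ can be made logarithmic along the whole
curve. Our analysis uses the exact round counter, whereas the algorithm
of~\cite{KLR12} can work with an approximate one.
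\end{remark}

\subsection{Lower Bounds}

It suffices to treat $n=2$, since further experts can copy the first. Write
$a_t=1$ if the first expert is chosen and $a_t=-1$ otherwise. We use payoffs
$\vp^t=\frac12(1+x_t,1-x_t)$ with $x_t\in\{-1,0,1\}$, so that
\begin{equation}\label{eq:reg}
2\,\Reg=\Big|\sum_tx_t\Big|-\sum_ta_tx_t .
\end{equation}
By Khinchine's inequality, a sum of $r$ independent uniform signs has expected
absolute value at least $\sqrt{r/2}$. In particular, every algorithm has
$R\ge\sqrt{T/8}$.

The first term of $\cC(R)$ comes from counting messages on the sequence used
in~\cite[Lemma~3]{KLR12}.

\begin{lemma}\label{lem:oblivious}
An algorithm with regret $R$ and communication $C$ has $R+C\ge\sqrt{kT}/4$.
\end{lemma}

\begin{proof}
Use $\lfloor T/k\rfloor$ blocks of $k$ rounds, followed by zeros. In a block the
sites are active once each, in order, and all $x_t$ equal one fresh uniform sign.
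Then $\E|\sum_tx_t|\ge\sqrt{kT}/2$. Let $a_t^0$ be the choice the active site
would make had it received no message since the block began. It is independent of
$x_t$, and it differs from $a_t$ only if that site received a message in the
block. So $\E\sum_ta_tx_t\le2C$, and \eqref{eq:reg} gives the claim.
\end{proof}

The second term needs an adaptive adversary. Let $\phi>0$ and put
\[
\kappa=\min\{k,\lfloor\sqrt{T/\phi}\rfloor\},\qquad
N=\lfloor\sqrt{\phi T}/2000\rfloor .
\]
For the construction, assume that $C\ge N\ge1$ and $\kappa\ge4\cdot10^8$. Put
\[
b=\Big\lfloor\frac T{N\kappa}\Big\rfloor,\quad
d=2\big\lceil100\sqrt{C/N}\,\big\rceil,\quad h=d^2,\quad
\mu=\frac1{2d},\quad\alpha=\frac1{2\sqrt N},\quad\nu=\frac{\alpha\mu\sqrt b}{120}.
\]
The adversary plays up to $N$ blocks of $\kappa b$ rounds. In each block it
creates a drift whose direction is hidden among $h$ random signs. It runs online
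gradient descent against the algorithm, which keeps the algorithm from profiting
from the drift. The algorithm could try to steer this gradient descent so as to
cancel the drift. But that requires knowing the direction, which takes
$\Omega(h)$ messages. Appendix~\ref{app:lower} gives the construction and proves
the following.

\begin{lemma}\label{lem:block}
For every $m\in[-\frac12,\frac12]$ there is a $\phi$-adaptive strategy for a block
of $\kappa b$ rounds, together with a random label $s\in\{-1,0,1\}$, with the
following property. Let $X=\sum_tx_t$ and $\Gamma=\sum_t(a_t-m)x_t$, the sums
being over the block, and let $M$ be the number of messages in the block. Then,
conditioned on any history before the block,
\[
\E[\alpha sX-\Gamma]\ge\kappa\nu\Big(\frac1{10}-\frac{576\,\E[M]}h\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:oblivious} gives $C\ge\sqrt{kT}/8$. This settles the case
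$\phi=0$. For $\phi>0$ it gives $C\ge N$, and the second term of $\cC(R)$ is at
most $2\kappa\sqrt{\phi T}\cdot T/R^2$. If $N=0$ or $\kappa<4\cdot10^8$, this is
$O(\sqrt{kT})$ because $T/R^2\le8$, and we are done. So we may use
Lemma~\ref{lem:block}.

Put $\gamma=\kappa\nu/20$, $H=8\gamma N$ and
$\Psi(G)=\max_{|m|\le1}(mG-Hm^2/2)$. Let $G$ denote the sum of the $x_t$ so far.
While $|G|<H/2$ and fewer than $N$ blocks have been played, the adversary plays a
block with $m=G/H$. After that it plays zeros. Using $m+\alpha s\in[-1,1]$ in the
definition of $\Psi(G+X)$, and $H\alpha^2/2=\gamma$, we get
\[
\Psi(G+X)-\Psi(G)\ge mX+\alpha sX-\gamma .
\]
In a block, $\sum_ta_tx_t=mX+\Gamma$. So by \eqref{eq:reg}, with $G$ now the final
sum,
\[
2\,\Reg\ge|G|-\Psi(G)+\sum_{\text{blocks played}}(\alpha sX-\Gamma-\gamma).
\]
By Lemma~\ref{lem:block}, each block played contributes at least
$\gamma-576\kappa\nu\,\E[M]/h$ in conditional expectation. We always have
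$|G|\ge\Psi(G)$. If fewer than $N$ blocks are played, then $|G|\ge H/2$ and
$|G|-\Psi(G)\ge3H/8\ge\gamma N$. Since $h\ge40000\,C/N$, we obtain
\[
2R\ge\gamma N-\frac{576\kappa\nu C}h\ge\frac{\kappa\nu N}{40}.
\]
Finally, $b\ge T/(2N\kappa)$ and $d\le202\sqrt{C/N}$, so
$\kappa\nu N=\Omega(\sqrt{\kappa TN/C})$. Therefore
$C=\Omega(\kappa NT/R^2)=\Omega(\kappa\sqrt{\phi T}\cdot T/R^2)$.
\end{proof}

\appendix

\section{Upper Bound: Missing Proofs}\label{app:upper}

We use the following inequality from~\cite{F75}.

\begin{freedman}
Let $(Y_t)$ be a martingale with $Y_0=0$, increments at most $u$ in absolute
value, and total conditional variance at most $S$. Then
$\Pr[\max_t|Y_t|\ge y]\le2\exp\big(-y^2/(2S+2uy/3)\big)$.
\end{freedman}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
The martingale $\hat X_t^a-X_t^a$ has increments at most $1/p_0$ and total
conditional variance at most $\Delta/p_0\le2T/K^9$. Take $y=\sqrt T/K^4$, which is
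at most both $H/K^4$ and $\Delta$. The failure probability is at most
$2e^{-3K/16}$.

In a test, $Y-X_I$ is a sum of independent terms of mean zero, each at most
$\varepsilon\theta/K$ in absolute value. Since $\sum_i|x_i|\le B$, their total
variance is at most
\[
\frac{(\varepsilon\theta)^2}K\sum_i\Big(\frac1k+\frac{|x_i|}B\Big)
\le\frac{2(\varepsilon\theta)^2}K .
\]
So $|Y-X_I|\le\varepsilon\theta$ except with probability $2e^{-3K/14}$. There are
$T^{O(1)}$ experts and tests, and $K=\Omega(\log^3T)$. Hence all of these
estimates hold with probability at least $1-e^{-K/10}$. Assume that they do.

Rule (i) did not apply at time $t-1$, so a heavy expert has
$|X_t^a|\le D/2+H/K^4+1\le D$. Here we used $H\ge\sqrt T\ge K^9$, which follows
from $p_0\le1/2$. This proves (a), and shows that $|X_I|\le2D$.

For (b), each $\sigma_\theta$ is $0$ or $\sign(X_I)$. It is zero if
$\theta>|X_I|/(1-\varepsilon)$, which gives $\theta|\sigma_\theta|\le2|X_I|$. It is
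non-zero if $\theta_*\le\theta\le|X_I|/(1+\varepsilon)$. Now
$\sum_\theta\varepsilon\theta|\sigma_\theta|$ is the total length of the
non-overlapping intervals $[\theta,(1+\varepsilon)\theta]$ with
$\sigma_\theta\ne0$. These intervals lie in $[0,(1+3\varepsilon)|X_I|]$ and cover
$[(1+\varepsilon)\theta_*,\,|X_I|/(1+\varepsilon)]$. The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:messages}]
Starting and ending the episode takes $O(k)$ messages, and $k\le\Delta$. Contacts,
packet reports and requests take $O(nJ)$ messages per round. At most $B$ sites
report in a test, since $p_i=0$ when $x_i=0$. There are at most $\Delta$ pushes.
Hence $M\lesssim\Delta\le2\sqrt{kT}$.

For the expectation, we may ignore the limit on pushes. It adds at most
$k+2\Delta$ messages, and only after $\Delta$ pushes, so it costs at most a factor
of $4$. Contacts cost $3p_0\E[\tau]\lesssim\cC\,\E[\tau]/T$. Packet reports cost
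$\lesssim H\tau/T\le\cC\tau/T$.

Now fix a heavy expert, a live pair and a threshold $\theta\in[\theta_*,2D]$.
Let $\Lambda^2=\sum_ix_i^2$, so that $\Lambda\le B$. By definition,
\[
q\hat z\lesssim\frac\theta H,\qquad
q\lesssim\min\Big\{1,\;\frac\theta H\big(1+\sqrt{\phi vB}\big)\Big\}.
\]

\noindent{\bf Test reports.} Their expected number is
\begin{equation}\label{eq:reports}
q\sum_ip_i\lesssim q\,\frac{\min\{k\Lambda^2,B^2\}}{\theta^2}
+q\,\frac{\sqrt k\,\Lambda}\theta .
\end{equation}
The second term is
$\lesssim\frac{\sqrt k}H(\Lambda+\sqrt{vB}\,\Lambda)\lesssim\rho(B+v\Lambda^2)$.
We bound the first term in two ways. Using $q\le1$, it is at most
$B^2/\theta_*^2\le TB/H^2$. Using the other bound on $q$, and
$\min\{k\Lambda^2,B^2\}\le\sqrt k\,\Lambda B$, it is
\[
\lesssim\frac{\sqrt k\,\Lambda B+\sqrt{\phi vB}\,k\Lambda^2}{H\theta_*}
=\frac{\sqrt{kT}\,\sqrt{vB}\,\Lambda+k\sqrt{\phi T}\,v\Lambda^2}{H^2}.
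\]
Since $H\ge R\ge\sqrt T$, the quantity \eqref{eq:reports} is
\[
\lesssim\Big(\rho+\frac{\min\{k\sqrt{\phi T},T\}}{H^2}\Big)(B+v\Lambda^2)
\le\frac\cC T\,(B+v\Lambda^2).
\]

\noindent{\bf Pushes.} These occur only if $\lambda\ge1$ and $\sigma\ne0$. By
\eqref{eq:couple} and Lemma~\ref{lem:good}(b), their expected number given
$\sigma$ is at most
\[
qk\hat z\sqrt{2v\lambda}\,|\sigma|\lesssim\sqrt{kT}\,\frac{v\theta^2|\sigma|}{H^2}
\lesssim\frac\cC H\cdot\frac{vX_I^2}H .
\]

\noindent{\bf Requests.} At most $B/\lceil\lambda\rceil$ chunks that can cause a
request are started during $I'$. Indeed, if $\lambda\ge1$ each of them follows a
completed chunk, and otherwise $\lceil\lambda\rceil=1$. Whether a chunk is started
is independent of its contents. By \eqref{eq:couple}, the expected number of
requests is at most
\[
2q\hat zB\sqrt{v/\lambda}\lesssim\rho B\le\cC B/T .
\]

Summed over the live pairs, $B$, $\Lambda^2$ and $X_I^2$ give at most $J\tau$,
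$U$ and $V$ respectively. There are at most $K$ choices of expert and threshold.
Hence
\[
\E[M]\lesssim k+\frac\cC H\,\E\Big[\frac{H\tau}T
+\sum_{a\text{ heavy}}w_a\Big(\frac{V^a}H+\frac{HU^a}T\Big)\Big],
\]
and the lemma follows from the definition of $W$.
\end{proof}

\section{Adaptive Adversary}\label{app:lower}

This appendix proves Lemma~\ref{lem:block}. Condition on the history before the
block and on all of the algorithm's random bits, so that the algorithm is
deterministic. We have $T/(2N\kappa)\le b\le T/(N\kappa)$,
$2000N\le\sqrt{\phi T}\le4000N$ and $\kappa\ge4\cdot10^8$. These give
\begin{equation}\label{eq:params}
\alpha\sqrt{\phi b}\le\frac1{10},\qquad\alpha\sqrt{\phi b\kappa}\ge600 .
\end{equation}
In this appendix, put $\theta=20\sqrt b$ and $\epsilon=24\sqrt\phi\,\nu$. Then
$\nu=\alpha\mu b/(6\theta)$, and $\epsilon\le\mu/50$ by \eqref{eq:params}.

\subsection{The Construction}

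The block consists of $\kappa$ \emph{turns}. In turn $i$, site $i$ is active for
$b$ consecutive rounds, which we number $1,\dots,b$. Let $o_t$ be $1$ if $a_t$ is
shown to the adversary and $0$ otherwise. The adversary keeps track of
\[
\delta_t=\frac{o_t(a_t-m)}{\sqrt\phi},\qquad
A_t=\sum_{u\le t}\delta_u,\qquad S_t=\sum_{u\le t}x_u,\qquad
Q_t=\sum_{u\le t}A_{u-1}x_u .
\]
Let $\tau$ be the first $t$ with $|A_t|\ge\theta$, $|S_t|\ge\theta$,
$|Q_t|\ge\theta^2$ or $t=b$. We take $x_t=\pm1$ for $t\le\tau$, and $x_t=0$ for
the rest of the turn.

A turn is specified by numbers $f_t$, each determined before round $t$. With
$Y_t=1+\sum_{u\le t}f_ux_u$, the adversary chooses $x_t=\pm1$ with probability
$\frac12(1\pm f_t/Y_{t-1})$. There are three kinds of turn:
\begin{itemize}
\item a \emph{probe} turn has $f_t=0$;
\item a \emph{signal} turn of strength $r\in[-1,1]$ has $f_t=r/(2\theta)$;
\item a \emph{penalty} turn has $f_t=-\epsilon A_{t-1}/(2\theta^2)$.
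\end{itemize}
For $t\le\tau$ we have $|S_t|<2\theta$ and $|Q_t|<2\theta^2$, whichever sign is
chosen. So $Y_t>0$ and the probabilities are valid. The law of a turn has density
$Y_\tau$ with respect to the law of a probe turn.

Signal turns create the drift. Probe turns measure the algorithm's response
without involving the hidden signs. Penalty turns charge the algorithm for making
$\tau$ small.

At the start of the block, the adversary draws $s=0$ with probability $1/2$, and
$s=1$ and $s=-1$ with probability $1/4$ each. It draws $u,u'\in\{-1,1\}^h$
independently and uniformly, subject to
\[
\sum_eu_e=sd,\qquad\sum_eu'_e=s^2d .
\]
It sets $y_1=0$. For turn $i$, it draws the kind uniformly from the three, and an
index $e_i$ uniformly from $[h]$, independently of everything else. A signal turn
has strength
\[
r_i=\tfrac12\big(u_{e_i}+u'_{e_i}y_i\big),
\]
whose mean over $e_i$ is $\mu s^2(s+y_i)$. After the turn, let
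$\zeta_i=A_\tau/(2\theta)$ if it was a probe turn, and $\zeta_i=0$ otherwise. Let
$y_{i+1}$ be the point of $[-1,1]$ nearest to $y_i-\zeta_i/\sqrt\kappa$.

\subsection{The Label Stays Hidden}

\begin{lemma}\label{lem:hidden}
For every $i$, $\E[sy_i]\ge-\frac14-576\,\E[M]/h$.
\end{lemma}

\begin{proof}
Fix the kinds, the indices $e_i$, the coins $o_t$, and the uniform variables used
to draw the $x_t$. These are independent of $(s,u,u')$. We simulate the block by a
decision tree that reads pairs $(u_e,u'_e)$.

The view of the coordinator is determined by the messages so far. So is the view
of every site that has not begun a signal turn. Hence so is each $y_i$, which
depends only on probe turns. The view of a site $i$ that has begun a signal turn
is determined by the messages so far and the pair with index $e_i$.

Go through the nodes' opportunities to send, in order. Suppose the node is a site
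whose view depends on an unread pair. If it would stay silent for all four values
of that pair, continue. Otherwise, read the pair. In either case we know what the
node does. The tree thus determines all messages and all $y_i$. Let $L$ be the
number of pairs it reads, and let $\ell=\lfloor h/32\rfloor$.

Suppose $s=0$ and $j\le\ell$ pairs have been read. The two coordinates of the next
pair are independent, and each takes each value with probability at least
$(h/2-j)/(h-j)\ge1/3$. So the read is followed by a message with probability at
least $1/9$. Therefore $\E[\min\{L,\ell+1\}\mid s=0]\le9\,\E[M\mid s=0]$, and
\[
\Pr[L>\ell\mid s=0]\le288\,\E[M\mid s=0]/h .
\]

Next compare $s=\pm1$ with $s=0$, given the same first $j\le\ell$ answers. For
each coordinate of the next pair, the probabilities of the value $1$ differ by
$d/(2(h-j))\le2d/(3h)$. The Kullback--Leibler divergence is at most the $\chi^2$
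divergence, which is at most $\frac92(2d/(3h))^2=2/h$. By the chain rule, the
divergence for the tree truncated at $\ell$ reads is at most $4\ell/h\le1/8$. By
Pinsker's inequality, the total variation distance is at most $1/4$.

So the laws of $y_i$ given $s=\pm1$ and given $s=0$ are within total variation
distance $\frac14+288\,\E[M\mid s=0]/h$. This remains true after averaging over the
variables we fixed. To finish, note that $|y_i|\le1$, that
$\E[sy_i]=\frac14(\E[y_i\mid s=1]-\E[y_i\mid s=-1])$, and that
$\E[M\mid s=0]\le2\,\E[M]$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:block}}

Condition on $(s,u,u')$ and on everything before turn $i$. Let $\E_0$ denote
expectation when turn $i$ is a probe turn, and let $\beta_i$ be the probability
that $\tau<b$ in that case. Let $X_i=S_\tau$ and $\Gamma_i$ be the contributions
of the turn to $X$ and $\Gamma$.

In a probe turn, $x_t$ is a fresh uniform sign for $t\le\tau$, and $\delta_t$ has
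conditional mean $\sqrt\phi\,(a_t-m)$. Use the density $Y_\tau$ and the
orthogonality of martingale increments. For a turn with numbers $f_t$, we get
\begin{equation}\label{eq:response}
\E[X_i]=\E_0\sum_{t\le\tau}f_t,\qquad
\E[\Gamma_i]=\E_0\sum_{t\le\tau}f_t(a_t-m)
=\frac1{\sqrt\phi}\,\E_0\sum_{t\le\tau}f_t\delta_t .
\end{equation}
In particular, probe turns contribute nothing to $\E[\alpha sX-\Gamma]$. Note also
that $\E_0\sum_{t\le\tau}\delta_t^2\le4b$.

\medskip\noindent{\bf Drift of the signal turns.} We have
$\E_0\tau\ge b(1-\beta_i)$ and $0\le s^2+sy_i\le2$. Turn $i$ is a signal turn with
probability $1/3$. By \eqref{eq:response} and Lemma~\ref{lem:hidden}, this case
contributes to $\E[\alpha sX]$ the amount
\begin{equation}\label{eq:drift}
\frac{\alpha\mu}{6\theta}\,\E\big[(s^2+sy_i)\,\E_0\tau\big]
\ge\nu\Big(\frac14-\frac{576\,\E[M]}h-2\,\E[\beta_i]\Big).
\end{equation}

\noindent{\bf Payoff in the signal turns.} Probe and signal turns are equally
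likely. By \eqref{eq:response}, all signal turns together contribute to
$\E[\Gamma]$ the amount
\[
\frac\mu{\sqrt\phi}\,\E\Big[s^2\sum_i(y_i+s)\zeta_i\Big].
\]
The usual analysis of gradient descent~\cite{Zin03} applies. Since
$-s\in[-1,1]$, we have $(y_{i+1}+s)^2\le(y_i+s-\zeta_i/\sqrt\kappa)^2$, and hence
\[
\sum_i(y_i+s)\zeta_i\le\frac{\sqrt\kappa}2+\frac1{2\sqrt\kappa}\sum_i\zeta_i^2 .
\]
As $|A_{\tau-1}|<\theta$, we have $\E_0A_\tau^2\le2\theta^2+8b\le4\theta^2$. So
$\E[\zeta_i^2\mid s]\le1$. By \eqref{eq:params}, the contribution is at most
\begin{equation}\label{eq:ogd}
\frac\mu2\sqrt{\frac\kappa\phi}
=\frac{60\,\kappa\nu}{\alpha\sqrt{\phi b\kappa}}\le\frac{\kappa\nu}{10}.
\end{equation}

\noindent{\bf Penalty turns.} If $\tau<b$, then
$A_\tau^2/\theta^2+S_\tau^2/\theta^2+Q_\tau^2/\theta^4\ge1$. Since
$\E_0S_\tau^2\le b$ and $\E_0Q_\tau^2\le b\theta^2$, it follows that
$\E_0A_\tau^2\ge\theta^2\beta_i-2b$. Therefore
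\[
\E_0\sum_{t\le\tau}A_{t-1}\delta_t
=\frac12\,\E_0\Big[A_\tau^2-\sum_{t\le\tau}\delta_t^2\Big]
\ge\frac{\theta^2\beta_i-6b}2 .
\]
Also $|f_t|\le\epsilon/(2\theta)$. Turn $i$ is a penalty turn with probability
$1/3$. By \eqref{eq:response}, this case contributes to $\E[\alpha sX-\Gamma]$ at
least
\begin{equation}\label{eq:penalty}
-\frac{\alpha\epsilon b}{6\theta}
+\frac\epsilon{12\sqrt\phi}\Big(\E[\beta_i]-\frac{6b}{\theta^2}\Big)
\ge\nu\Big(2\,\E[\beta_i]-\frac1{20}\Big).
\end{equation}

Add \eqref{eq:drift} and \eqref{eq:penalty} over the $\kappa$ turns, and subtract
\eqref{eq:ogd}. The terms in $\beta_i$ cancel, leaving
\[
\E[\alpha sX-\Gamma]
\ge\kappa\nu\Big(\frac14-\frac1{20}-\frac1{10}-\frac{576\,\E[M]}h\Big)
=\kappa\nu\Big(\frac1{10}-\frac{576\,\E[M]}h\Big).
\]
This proves Lemma~\ref{lem:block}. \qed

\end{document}
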